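# When Graph Attention Needs Graph Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention is usually credited with discarding *graph noise*, that is, edges between different classes. We show that it can instead depend on them. We study the three-class contextual stochastic block model of Javaloy et al. (2023), where a one-layer, single-head, scalar graph attention network (GAT) is known to classify all $n$ nodes if the feature signal-to-noise ratio is $\omega(\sqrt{\log n})$. We determine the sharp threshold over all score functions. For constant intra- and inter-class edge probabilities $p\ne q$, it is
$$\frac{\log\big(1+\sqrt{2+p/q}\,\big)}{\sqrt{2\log n}},$$
and the original GAT score attains it. The threshold thus tends to zero, and it *decreases* as the graph gets noisier. Our general formula extends to polylogarithmic degrees. On a noiseless graph with $p\le n^{-1/2}$, no score function succeeds at any signal strength, but adding random edges makes a vanishing signal sufficient. A second head removes the need for noise.

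## 1 Introduction

A graph convolutional network (GCN) averages the features of neighboring nodes (Kipf & Welling, 2017), whereas a GAT weighs them by a learned score (Veličković et al., 2018). Theory explains the benefit of the score through inter-class edges: these corrupt the average, and attention can suppress them (Fountoulakis et al., 2023; Ma et al., 2025).

To tell the two layers apart, Javaloy et al. (2023) proposed a dataset with class means $-\mu$, $0$ and $\mu$, in which the middle class must be separated from the other two. One GCN layer fails, and one GAT layer succeeds when $\|\mu\|$ is large. In their solution, however, the nodes with mean $-\mu$ give almost all their attention to neighbors with mean $\mu$. These nodes keep only edges that count as noise.

This suggests a question: *does attention merely tolerate graph noise on this task, or does it need it?* A construction cannot settle this, since another score function might do without those edges. We need the exact amount of signal required by the best score function.

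In this work, we compute that amount, including its leading constant (§4). More inter-class edges lower the threshold, except near $p=q$, where the graph stops carrying information. On sparse graphs without such edges, the task is impossible. We then show that the original GAT score is optimal on dense graphs, and that two heads escape the obstruction (§5).

## 2 Preliminaries

**Data model.** We use the contextual stochastic block model (CSBM; Deshpande et al., 2018) in the form of Javaloy et al. (2023). The labels $\epsilon_1,\dots,\epsilon_n$ are independent and uniform on $\{-1,0,1\}$, and $C_k$ is the set of nodes with label $k$. Given the labels, all features and edges are independent. Features follow $X_i\sim\mathcal N(\epsilon_i\mu,\sigma^2I_d)$, with $d\ge2$. Two nodes are joined with probability $p$ if their labels agree, and $q$ otherwise. We write $N_i$ for the neighbors of $i$, $N_i^*=N_i\cup\{i\}$, and $s=\|\mu\|/\sigma$.

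**Attention layer.** By a *GAT* we mean one layer with one head and a scalar projection shared by queries, keys and values:
$$\hat x_i=\sum_{j\in N_i^*}\gamma_{ij}x_j-\theta,\qquad x_j=w^\top X_j,\qquad \gamma_{ij}=\frac{e^{\Psi(x_i,x_j)}}{\sum_{l\in N_i^*}e^{\Psi(x_i,x_l)}}.\tag{1}$$
This is the architecture analyzed by Fountoulakis et al. (2023) and Javaloy et al. (2023). We allow any $w\in\mathbb R^d$, any $\theta\in\mathbb R$ and *any* Borel score $\Psi:\mathbb R^2\to\mathbb R$. They may depend on all model parameters, but not on the sample.

**Task.** The layer *separates* the nodes if $\hat x_i<0$ holds exactly for $i\in C_0$, and it *fails* otherwise. We write w.h.p. for "with probability $1-o(1)$".

## 3 Previous work

On two-class CSBMs, Baranwal et al. (2021) quantified the gain from a convolution. Fountoulakis et al. (2023) showed that attention identifies inter-class edges when the means are far apart, and that no score can do so when they are close. For a particular score, Ma et al. (2025) found that attention beats convolution when graph noise dominates feature noise. In these results, noise favors attention *relative to convolution*. In ours, it improves the best attention layer in absolute terms. Luan et al. (2023) observed that intermediate homophily can be worse than either extreme, whereas here perfect homophily can be the worst case.

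Limits of a single head are also known for Boolean functions (Hsu & Xu, 2026; Rajaraman et al., 2026; Viswanathan et al., 2026). Our first step, clearing the softmax denominator, is used in that literature too. Those results are worst-case statements and give no statistical threshold. In our model, one head does solve the task above a critical signal.

### 3.1 On the three-class model

Javaloy et al. (2023, Thm. 1) proved that a GAT separates the nodes if $p,q=\Omega(\log^2n/n)$ and $s=\omega(\sqrt{\log n})$. They also gave a sufficient condition for convolved attention (CAT), which is much weaker when $p$ and $q$ are well apart. We know of no better published bound for GAT on this model, and of no lower bound. For constant $p\neq q$, we improve the GAT bound by a factor of order $\log n$ and prove that the result is optimal.

## 4 Graph noise: a sharp threshold

In this section, we determine how the required signal depends on the graph. All proofs are in Appendix A.

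**Assumption 1.** For a fixed $\eta\in(0,1/2)$, we have $p,q\in[\eta\log^2n/n,\,1-\eta]$ and $p/q\ge\eta$. Moreover, $p/q\le1/\eta$ or $p\le n^{-\eta}$.

Define
$$\rho=\frac{p-q}{p+2q},\qquad K=\frac{nq\rho^2}{\log n},\qquad \tau=\log\Big(1+\sqrt{2+p/q}\Big).$$
For $K>1$, let $m_*$ be the positive solution of
$$m_*\big(m_*+\sqrt{2\log K}\big)=\tau.\tag{2}$$

**Theorem 1.** *Suppose that Assumption 1 holds and $K\to\infty$. Fix $\delta\in(0,1)$.*

*(i) If $s\ge(1+\delta)m_*$, some GAT separates the nodes w.h.p. Its score depends only on the sender.*

*(ii) If $s\le(1-\delta)m_*$, every GAT fails w.h.p.*

To see where (2) comes from, take $p>q$. The layer must rank $C_{-1}$ above $C_0$, although the neighbors of $C_0$ tend to have larger features. Reweighting cannot reverse this order on a range where the two distributions of neighbor features have a monotone likelihood ratio.

Far to the right, however, both classes mostly see their inter-class neighbors in $C_1$, and the ratio turns back. In units of $\sigma$, the turn occurs near $\tau/s$. Every node has enough neighbors to exploit features up to about $s+\sqrt{2\log K}$. Equating these two positions gives (2).

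Without inter-class edges, the ratio never turns.

**Theorem 2.** *Let $q=0$.*

*(i) If $p\le n^{-1/2}$, every GAT fails w.h.p., whatever the value of $s$.*

*(ii) The exponent $1/2$ is optimal: if $p\ge n^{-1/2}\log^3n$ and $s\ge\sqrt{\log n}$, some GAT separates the nodes w.h.p.*

Random fake edges are a standard robustness test for attention (Brody et al., 2022; Javaloy et al., 2023). Here they turn failure into success.

**Corollary 3.** *Let $p=n^{-1/2}$, $q=0$ and $s\ge(1+\delta)\log 3/\sqrt{\log n}$ for a fixed $\delta>0$. Then every GAT fails w.h.p. After each missing edge is added independently with probability $n^{-1/2}$, some GAT separates the nodes w.h.p.*

The benefit ends when $p$ and $q$ are too close to be told apart locally. In that regime, the bound of Javaloy et al. has the right order.

**Theorem 4.** *Suppose that Assumption 1 holds and $K\to0$. Fix $\delta\in(0,1)$. If $s\ge(1+\delta)\sqrt{8\log n}$, some GAT separates the nodes w.h.p. If $s\le(1-\delta)\sqrt{8\log n}$, every GAT fails w.h.p.*

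The following table collects the main cases.

| Graph | Threshold for $s$, up to a factor $1+o(1)$ |
|---|---|
| $q=0$, $p\le n^{-1/2}$ | $\infty$ |
| $p=n^{-a}$, $q=n^{-a'}$, with $0<a<a'<1$ | $\big(\sqrt{\log (np)}-\sqrt{\log (nq)}\big)/\sqrt2$ |
| $p/q\ne1$ fixed | $\log(1+\sqrt{2+p/q})\big/\sqrt{2\log(nq/\log n)}$ |
| $p=q$ | $\sqrt{8\log n}$ |

## 5 Simple scores and a second head

The score behind Theorem 1(i) is designed for the proof. On dense graphs, such as those in the synthetic experiments of Javaloy et al., the original score of Veličković et al. (2018) does equally well.

**Theorem 5.** *Let $p\ne q$ be constants in $(0,1)$, fix $\delta>0$, and let $s\ge(1+\delta)\tau/\sqrt{2\log n}$. Then a GAT with score $\Psi(x_i,x_j)=\mathrm{LeakyReLU}(\beta x_j)$, for a suitable $\beta\in\mathbb R$, separates the nodes w.h.p.*

Since $m_*\sim\tau/\sqrt{2\log n}$ here, no score function improves even the leading constant. This includes GATv2 and arbitrarily large multilayer perceptrons. A second head, in contrast, changes the order of the threshold.

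**Proposition 6.** *If $n(p+2q)\rho^2\min(1,s^4)=\omega(\log n)$, the sum of two heads of the form (1) can separate the nodes w.h.p. This includes the case $q=0$.*

For constant $p\neq q$, one head therefore needs $s$ of order $(\log n)^{-1/2}$, while two heads succeed once $s\gg(\log n/n)^{1/4}$.

## 6 Conclusions and future work

We found the sharp threshold for a GAT on the three-class CSBM. It is governed by the turning point of a likelihood ratio, and that turning point is created by inter-class edges. On this task, graph noise supplies expressive power that a larger score network cannot.

Our lower bounds concern the layer (1), and do not cover wider or deeper networks. They are asymptotic, and convergence may be slow. The windows $K=\Theta(1)$, $p/q\to0$, and $p/q\to\infty$ with $p=n^{-o(1)}$ remain open. It would also be interesting to know whether training finds the score of Theorem 5.

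## Reproducibility statement

This work contains no experiments. Besides the Markov, Chebyshev, Chernoff, Bernstein and data-processing inequalities, the proofs use two published inequalities, both stated in §A.2.

# Appendix

## A Theoretical results

Throughout, $n$ is large and $c>0$ is a constant that may change from line to line. When a case distinction depends on $n$, we argue along subsequences. We write $r=p/q$, $b=\sqrt{2\log K}$ and $g^\pm=\max(\pm g,0)$.

### A.1 The features seen by a node

If $w=0$, the output is constant and the layer fails w.h.p. Otherwise we rescale so that $\sigma\|w\|=1$. Exchanging the names of $C_1$ and $C_{-1}$ if necessary, we get
$$x_j\sim\mathcal N(m\epsilon_j,1),\qquad 0\le m\le s.$$
Since $d\ge2$, every $m\in[0,s]$ arises from some $w$. The output can be negated by passing to $(-w,\Psi(-\cdot,-\cdot),-\theta)$.

Clearing the denominator in (1) shows that $\hat x_i$ has the sign of
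$$T_i=\sum_{j\in N_i^*}f_{x_i}(x_j),\qquad f_x(y)=e^{\Psi(x,y)}(y-\theta).$$
Conversely, every Borel function $f_x(y)$ with the sign of $y-\theta$ comes from a score.

Let $\phi$ be the standard normal density and $\phi_k(y)=\phi(y-km)$. The features of the neighbors of a node in $C_k$ have intensity
$$\nu_k=\tfrac{n-1}{3}\big(q(\phi_{-1}+\phi_0+\phi_1)+(p-q)\phi_k\big).$$
We also treat $\nu_k$ as a measure, and write $\nu_k(g)=\int g\,\nu_k$. Let $\Pr_{k,x}$ denote the law given $\epsilon_1=k$ and $x_1=x$. Under this law, $\Sigma(g)=\sum_{j\in N_1}g(x_j)$ is a sum of $n-1$ i.i.d. terms. For bounded $g$, it has mean $\nu_k(g)$ and variance at most $\nu_k(g^2)$.

For $q>0$, put $u=\phi_0/\phi_1=e^{m^2/2-my}$ and $v=\phi_{-1}/\phi_1=e^{-2my}$. Then $\nu_k=\frac{n-1}3q\phi_1P_k$, where
$$P_{-1}=1+u+rv,\qquad P_0=1+ru+v,\qquad P_1=r+u+v.$$

**Lemma 1.** *Let $q,m>0$ and $\Gamma=1-2v/u-(r+1)v$. Then*
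$$\Big(\log\frac{\nu_{-1}}{\nu_0}\Big)'=\frac{m(r-1)\,u\,\Gamma}{P_0P_{-1}},\qquad \Big(\log\frac{\nu_{1}}{\nu_0}\Big)'=\frac{m(r-1)\big((r+1-v)u+2v\big)}{P_0P_1}.\tag{3}$$
*The function $\Gamma$ is increasing, and its zero $y_*$ satisfies $\tau/m-1\le y_*\le\tau/m$.*

*Proof.* The identities follow by differentiating with $u'=-mu$ and $v'=-2mv$. With $\kappa=e^{-m^2/2}$, we have $\Gamma=1-2\kappa e^{-my}-(r+1)e^{-2my}$. This is increasing, and
$$e^{my_*}=\kappa+\sqrt{\kappa^2+1+r}.$$
The right side is at most $e^\tau$. It is at least $\kappa e^\tau$, and also at least $\sqrt{1+r}\ge e^{\tau-1}$. Hence $0\le\tau-my_*\le\min(m^2/2,1)\le m$. ∎

### A.2 An obstruction for every score

For expectations, the obstruction is the classical single-crossing property of monotone likelihood ratios (Karlin & Rubin, 1956). An arbitrary score, however, need not have any moments. We therefore truncate at quantiles, in the spirit of Hitczenko & Montgomery-Smith (2001), and use a change of measure. In this subsection, $p,q\le1-\eta$.

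We use two inequalities for independent Bernoulli variables.

- **Harris (1960).** Two increasing events $F,F'$ satisfy $\Pr(F\cap F')\ge\Pr(F)\Pr(F')$.
- **Finner (1992).** If each variable affects at most two of the events $F_1,\dots,F_n$, then $\Pr(\bigcap_iF_i)\le\prod_i\Pr(F_i)^{1/2}$.

Let $\mathcal D=(\epsilon_j,x_j)_{j\le n}$. A *tilt* is a Borel function $t\ge0$ with $t\max(p,q)\le1$. It multiplies the probability of each edge $\{1,j\}$ by $t(x_j)$, and leaves the law of $\mathcal D$ unchanged. Thus it replaces $\nu_k$ by $t\nu_k$. Its *cost* for class $k$ is $\nu_k((t-1)^2)$.

**Lemma 2.** *Suppose that a tilt has cost $o(\log n)$ for class $k$, and that an event $F$ has probability $1-o(1)$ under the tilted version of $\Pr_{k,x}$. Then $\Pr(F\mid\mathcal D)\ge n^{-o(1)}$ w.h.p. under $\Pr_{k,x}$.*

*Proof.* Let $p_j\in\{p,q\}$ be the probability of the edge $\{1,j\}$ given $\mathcal D$. Bounding relative entropy by $\chi^2$ edge by edge, the relative entropy of the tilted law given $\mathcal D$ satisfies
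$$\mathrm{KL}\le\eta^{-1}\sum_{j\ne1}p_j(t(x_j)-1)^2.$$
The right side has mean $o(\log n)$. By Markov's inequality, w.h.p. we have $\mathrm{KL}=o(\log n)$ and $F$ has tilted conditional probability at least $1/2$. Data processing then gives $\frac12\log(1/\Pr(F\mid\mathcal D))\le\mathrm{KL}+\log2$. ∎

The next lemma is the main technical step. It compares two classes with no regularity assumption on the score.

**Lemma 3.** *Let $A,B$ be two classes. Let $\nu_A'=t_A\nu_A$ and $\nu_B'=t_B\nu_B$, where $t_A,t_B\le1$ are tilts of cost $o(\log n)$ for the respective classes. Let $R\ge1$, $x\in\mathbb R$ and a Borel function $f$ satisfy*
$$f(x)\le0,\qquad f\cdot(\nu'_B-R\nu'_A)\ge0\ \text{ everywhere}.$$
*Assume one of the following, and define $\alpha$ accordingly:*

- *(a) $\nu'_A\ge\eta\nu'_B$, with $\alpha=1$;*
- *(b) $0<q\le p\le n^{-\eta}$, with $\alpha=q/p$;*
- *(c) $q=0$, $p\le n^{-\eta}$ and $Rp\le1$, with $\alpha=1/R$.*

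*Then there is a number $Z$ such that $T=f(x)+\Sigma(f)$ satisfies*
$$\Pr(T\ge Z\mid\mathcal D)\ge n^{-o(1)}\quad\text{w.h.p. under }\Pr\nolimits_{B,x},$$
$$\Pr(T\le Z/R\mid\mathcal D)\ge\alpha n^{-o(1)}\quad\text{w.h.p. under }\Pr\nolimits_{A,x}.$$
*The error terms are uniform in $f$ and $x$.*

*Proof.* Let $a=(\log n)^{1/8}$ and $L=a^4$. For an intensity $\nu$ and a function $g\ge0$, define
$$\ell(\nu,g)=\inf\{l\ge0:\nu(g>l)\le L\},\qquad W(\nu,g)=\nu\big(\min(g,\ell(\nu,g))\big).$$
For $\ell=\ell(\nu,g)$ we have $\nu(g>\ell)\le L$, and also $\nu(g\ge\ell)\ge L$ if $\ell>0$. We modify $\nu$ in two ways, reading $0/0$ as $0$.

*Lowering $g$.* Let $h=\min(g,\ell)$ and $\|h\|^2=\nu(h^2)\ge L\ell^2$. Multiply $\nu$ by
$$(1-ah/\|h\|)\,\mathbf 1\{g\le\ell\}\in[0,1].$$
This costs at most $L+a^2$. Afterwards $\Sigma(g)=\Sigma(h)$ has mean at most $W(\nu,g)-a\|h\|$ and variance at most $\|h\|^2$. By Chebyshev's inequality, $\Sigma(g)\le W(\nu,g)$ with probability at least $1-a^{-2}$.

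*Raising $h$.* Suppose that $0\le h\le l$ and $\|h\|^2\ge Ml^2$, with $M\ge1$. Multiply $\nu$ by
$$1+ah/\|h\|\le1+a/\sqrt M.$$
This costs at most $a^2$, and it is a valid tilt if $M\ge\eta L$ or $p,q\le n^{-\eta}$. Afterwards $\Sigma(h)$ has mean $\nu(h)+a\|h\|$ and variance at most $(1+a)\|h\|^2$. So $\Sigma(h)\ge\nu(h)$ with probability at least $1-(1+a)/a^2$.

Each multiplier equals $1$ where its function vanishes. We may therefore apply one on $\{f>0\}$ and another on $\{f<0\}$, on top of $t_k$ for $k\in\{A,B\}$. If $t$ is their product, the total cost is
$$\nu_k\big((t_kt-1)^2\big)\le2\nu_k\big((t_k-1)^2\big)+2\nu_k'\big((t-1)^2\big)=o(\log n),$$
so Lemma 2 applies. Set
$$Z=f(x)+W(\nu_B',f^+)-W(\nu_B',f^-).$$

**Class $B$.** Raise $\min(f^+,\ell(\nu'_B,f^+))$ with $M=L$, and lower $f^-$. Then $T\ge Z$ with tilted probability $1-o(1)$, which proves the first claim.

**Class $A$.** Lower $f^+$. On $\{f>0\}$ we have $\nu_B'\ge R\nu_A'\ge\nu_A'$, and so $\ell(\nu_A',f^+)\le\ell(\nu_B',f^+)$. With tilted probability $1-o(1)$, we therefore get
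$$\Sigma(f^+)\le W(\nu_A',f^+)\le W(\nu_B',f^+)/R.\tag{4}$$
Now let $\ell=\ell(\nu_B',f^-)$ and $g=\min(f^-,\ell)$. On $\{f<0\}$ we have $\nu_B'\le R\nu_A'$, so $\nu_A'(g)\ge W(\nu_B',f^-)/R$. Also $f(x)\le f(x)/R$. Hence $T\le Z/R$ follows from (4) together with
$$\Sigma(g)\ge\nu_A'(g).\tag{5}$$
If $\ell=0$, then (5) is trivial. Otherwise the set $J=\{g=\ell\}$ has $\nu_B'(J)\ge L$. In case (a), we obtain (5) by raising $g$ with $M=\eta L$, and we are done.

In cases (b) and (c), let $l=\inf\{l'\ge0:\nu_A'(g>l')\le1\}\le\ell$, and raise $h=\min(g,l)$ with $M=1$. Let $F$ be the event that (4) holds and $\Sigma(h)\ge\nu_A'(h)$. By Lemma 2, $\Pr(F\mid\mathcal D)\ge n^{-o(1)}$ w.h.p.

Let $F'$ be the event that node 1 has a neighbor with feature in $J$. On $F'$,
$$\Sigma(g-h)\ge\ell-l\ge\nu_A'(g-h),$$
so $F\cap F'$ implies (4) and (5). Given $\mathcal D$, both events are increasing in the presence of edges to $\{f<0\}$ and in the absence of edges to $\{f>0\}$. By Harris's inequality, it remains to show that $\Pr(F'\mid\mathcal D)\ge\alpha/2$ w.h.p.

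In case (b), the number of nodes $j\ne1$ with $x_j\in J$ is binomial with mean at least $L/p$. W.h.p. it is at least $1/p$, and then $\Pr(F'\mid\mathcal D)\ge1-e^{-q/p}\ge\alpha/2$.

In case (c), we have $\nu_A(J)\ge L/R$. So the number of nodes $j\neq 1$ in $C_A$ with $x_j\in J$ is binomial with mean at least $L/(Rp)\ge L$. W.h.p. it is at least $1/(Rp)$, and then $\Pr(F'\mid\mathcal D)\ge1-e^{-1/R}\ge\alpha/2$. ∎

We now pass from one node to the whole graph.

**Lemma 4.** *Let $\zeta\in\{-1,1\}$. Suppose that success requires $\zeta T_i\ge0$ on $C_A$ and $\zeta T_i\le0$ on $C_B$, with one of the two inequalities strict. Let $S$ be an interval of length one such that Lemma 3 applies to $f=\zeta f_x$ for all $x\in S$, with the same $t_A,t_B,R,\alpha$. If $\min(\alpha\phi_A,\phi_B)\ge n^{c-1}$ on $S$, the layer fails w.h.p.*

*Proof.* Let $e_i$ be the probability, given $\mathcal D$, that node $i$ is misclassified. Each edge affects only its two endpoints. By Finner's inequality, the conditional probability of success is at most $\exp(-\frac12\sum_ie_i)$.

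The number $Z=Z(x)$ from Lemma 3 is measurable in $x$. If $Z>0$, then $T\ge Z$ is an error for class $B$. If $Z<0$, then $T\le Z/R$ is an error for class $A$. If $Z=0$, the event is an error for the class whose requirement is strict.

Hence some class $k\in\{A,B\}$ and some $S'\subseteq S$ of measure at least $1/2$ satisfy $\Pr_{k,x}(e_1\ge\alpha')\to1$ uniformly in $x\in S'$. Here $\alpha'=\alpha n^{-o(1)}$ if $k=A$, and $\alpha'=n^{-o(1)}$ if $k=B$.

The number of nodes in $C_k$ with feature in $S'$ is binomial, and its mean $N$ satisfies $\alpha'N\ge n^{c-o(1)}$. In expectation, only $o(N)$ of these nodes have $e_i<\alpha'$. Thus $\sum_ie_i\ge\alpha'N/2\to\infty$ w.h.p. ∎

### A.3 Hard regimes for GAT

**Proof of Theorem 1(ii).** If $p>q$, let $(U,V)=(-1,0)$. If $p<q$, pass to the negated layer, normalize it as in §A.1, and let $(U,V)=(0,-1)$. In both cases, success requires $T_i\ge0$ on $C_U$ and $T_i\le0$ on $C_V$, with one inequality strict.

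Let $Q=\nu_V/\nu_U$, which lies between $r$ and $1/r$. By Lemma 1, $Q$ increases up to $y_*$ and decreases afterwards. Since $P_0-P_{-1}=(r-1)(u-v)$, we have $Q\le1$ to the left of $-m/2$ and $Q\ge1$ to the right. If $m=0$, then $Q\equiv1$ and we set $y_*=\infty$.

Define
$$Q_*(y)=Q(\min(y,y_*)),\qquad t_U=Q/Q_*\le1,\qquad t_V=1.$$
Then $\nu_V'/\nu_U'=Q_*$ is nondecreasing on all of $\mathbb R$.

We bound the cost of $t_U$. By Lemma 1, (2) and $m\le(1-\delta)m_*$,
$$y_*-m\ge\frac{m_*+b}{1-\delta}-m_*-1\ge(1+\delta)b-1.$$
We have $t_U=1$ up to $y_*$. Beyond $y_*$, we have $1-t_U\le1-\min(r,1/r)\le3|\rho|$. There we also have $u\le1$ and $(r+1)v\le1$, so $P_U\le3$ and $\nu_U\le nq\phi_1$. The cost is therefore at most
$$9\rho^2nq\,e^{-((1+\delta)b-1)^2/2}=K^{1-(1+\delta)^2+o(1)}\log n=o(\log n).$$

We now choose the data for Lemma 4.

- If $\theta\ge-m/2$, take $\zeta=1$, $(A,B)=(U,V)$, $R=Q_*(\theta)$ and $S=[-m-1,-m]$.
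- If $\theta<-m/2$, take $\zeta=-1$, $(A,B)=(V,U)$, $R=1/Q_*(\theta)$ and $S=[0,1]$.

In both cases $R\ge1$, and $\zeta f_x(x)\le0$ for $x\in S$. Since $f_x(y)$ has the sign of $y-\theta$ and $Q_*$ is nondecreasing, we have $\zeta f_x\cdot(\nu_B'-R\nu_A')\ge0$.

If $r\le1/\eta$, case (a) of Lemma 3 holds. Then $m=o(1)$, so $\phi_A,\phi_B\ge c$ on $S$.

Otherwise case (b) holds, and $S$ is adjacent to the mean of class $A$. On $S$ we get $\alpha\phi_A\ge cq/p\ge n^{\eta-1}$. Since $m^2\le\tau\le\frac12\log n$, we also get $\phi_B\ge\phi(m+1)\ge n^{-1/4-o(1)}$. In either case, Lemma 4 completes the proof. ∎

**Proof of Theorem 2(i).** Since $q=0$, we may ignore $C_1$. The reflection $y\mapsto-m-y$ exchanges the feature laws of $C_{-1}$ and $C_0$, and negates the output. It changes only which requirement is strict, so we may assume $\theta\ge-m/2$. Put $z=\theta+m\ge|\theta|$.

Suppose first that $z\ge\sqrt{\log n}$. For $i\in C_{-1}$, the expected number of $j\in N_i^*$ with $x_j\ge\theta$ is at most $(1+np)\phi(z)/z=o(1)$. So w.h.p. most nodes of $C_{-1}$ have $T_i<0$, and the layer fails.

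Otherwise take $\zeta=1$, $(A,B)=(-1,0)$ and $t_A=t_B=1$. The ratio $\phi_0/\phi_{-1}$ is nondecreasing, and its value at $\theta$ is
$$R=\phi(\theta)/\phi(z)\in[1,\sqrt n].$$
Thus case (c) of Lemma 3 holds for every $x\le\theta$. Take $S=[-z-1,-z]$, which lies to the left of $\theta$. On $S$, we have $\phi_0\ge\phi(z+1)$ and $\phi_{-1}\ge\phi(|\theta|+1)$. Hence both $\phi_0$ and $\phi_{-1}/R$ are at least $\phi(z)n^{-o(1)}\ge n^{-1/2-o(1)}$, and Lemma 4 applies. ∎

**Proof of Theorem 4, lower bound.** Assumption 1 and $K\to0$ give $r\to1$. Take $\nu_{-1}'=\nu_0'=\min(\nu_{-1},\nu_0)$. Each tilt costs at most $9\rho^2n\max(p,q)=o(\log n)$, and case (a) holds with $R=1$.

If $\theta\ge-m/2$, take $\zeta=1$, $(A,B)=(-1,0)$ and $S=[-m/2-1,-m/2]$. Otherwise take $\zeta=-1$, $(A,B)=(0,-1)$ and $S=[-m/2,-m/2+1]$. On $S$, both densities are at least $\phi(m/2+1)\ge n^{-(1-\delta)^2-o(1)}$, and Lemma 4 applies. ∎

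### A.4 Solutions for GAT

**Proof of Theorem 1(i).** We compare the numbers of neighbors in two intervals beyond the turning point. Choose $m>0$ such that
$$\tau/m-m=b/(1+\delta).$$
By (2), $m\le(1+\delta)m_*\le s$. Moreover $m^2\le\tau$ and $m\ge c/b$. Let
$$y_0=\tau/m,\qquad I_1=[y_0,y_0+1],\qquad I_2=[y_0+2,y_0+3].$$
By Lemma 1, both derivatives in (3) have the sign of $p-q$ on $(y_0,\infty)$.

On the gap $[y_0+1,y_0+2]$, we have
$$e^{-\tau-2}\le u\le1,\qquad (r+1)v\le1,\qquad\Gamma\ge1-e^{-m}.$$
Here we used $m^2/2-2m\ge-2$ and $2e^{-\tau}+(r+1)e^{-2\tau}=1$. It follows that $P_{-1}\le3$, $P_0\le2+ru$, $P_1\le r+2$ and $ru\ge c$. So on the gap, both derivatives have absolute value at least $\Delta=c|\rho|/b^2$.

Put $O_k=\nu_k(I_2)/\nu_k(I_1)$. We have shown that $O_{\pm1}\ge e^\Delta O_0$ if $p>q$, and $O_{\pm1}\le e^{-\Delta}O_0$ if $p<q$.

For every class $k$ and for $l=1,2$, we have $\nu_k(I_l)\ge c\,nq\,\phi(b/(1+\delta)+3)$. Therefore
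$$\Delta^2\nu_k(I_l)\ge K^{1-(1+\delta)^{-2}-o(1)}\log n=\omega(\log n).$$
By Chernoff's inequality and a union bound, w.h.p. every set $N_i^*$ contains $(1+o(\Delta))\nu_{\epsilon_i}(I_l)$ nodes with feature in $I_l$.

Let $\zeta=\operatorname{sign}(p-q)$ and $\theta=y_0+3/2$. Choose $f_x=f$ with the sign of $y-\theta$, such that $f=1$ on $I_2$, $f=-e^{\zeta\Delta/2}O_0$ on $I_1$, and $|f|\le1/n$ elsewhere. For $i\in C_k$,
$$T_i=\nu_k(I_2)\Big(1+o(\Delta)-(1+o(\Delta))\,e^{\zeta\Delta/2}O_0/O_k\Big)+O(1).$$
Since $\Delta\nu_k(I_2)\to\infty$, we get $\zeta T_i<0$ on $C_0$ and $\zeta T_i>0$ elsewhere. If $\zeta=-1$, we negate the layer. ∎

**Proof of Theorem 2(ii).** Take $m=\sqrt{\log n}$ and $\theta=0$. Let $h=\log^2n/(np)$, $H=[-h,0)$ and $H'=H+m$.

The expected number of nodes of $C_{-1}$ with feature in $H\cup H'$, or of $C_0$ with feature in $H'$, is $O(nh\,\phi(m-h))=O(1/\log n)$. So w.h.p. there are none.

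Each of $\nu_{-1}((0,\infty))$, $\nu_0(H)$ and $\nu_1(H')$ is $\Omega(\log^2n)$. So w.h.p. every node has a neighbor in the set listed for its class.

Let $M=n+1$. Take $f=M^2$ on $H'$ and $f=-M$ on $H$. Elsewhere, take $f=1$ for $y>0$ and $f=-1/M$ for $y<0$. Then $T_i\ge M^2-nM>0$ on $C_1$, $T_i\le n-M<0$ on $C_0$, and $T_i\ge1-n/M>0$ on $C_{-1}$. ∎

**Proof of Corollary 3.** The first claim is Theorem 2(i). The perturbed graph is a CSBM with edge probabilities $2p-p^2$ and $p$. For this model, $\tau\to\log3$ and $K=n^{1/2-o(1)}$. Hence $m_*\sim\log3/\sqrt{\log n}$, and Theorem 1(i) applies. ∎

**Proof of Theorem 4, upper bound.** We use the routing of Javaloy et al. (2023), with a hard score. Take $m=s$ and $\theta=m/2$. W.h.p. $|x_j-m\epsilon_j|<m/2$ for all $j$, and every node has a neighbor in $C_1$.

For $|x|<m/2$, let $f_x$ equal $-(n+1)$ below $\theta$ and $1$ above it. For other $x$, let $f_x$ equal $-1$ below $\theta$ and $n+1$ above it. The self-loop makes $T_i<0$ on $C_0$, and a neighbor in $C_1$ makes $T_i>0$ elsewhere. ∎

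**Proof of Theorem 5.** Take
$$m=\frac{(1+\delta)\tau}{\sqrt{2\log n}},\qquad \beta=\sqrt{\frac{2\log n}{1+\delta}},\qquad z=\beta m=\sqrt{1+\delta}\,\tau>\tau.$$
The choice $\beta<\sqrt{2\log n}$ keeps the softmax in the high-temperature phase of the random energy model (Derrida, 1981).

W.h.p. all $|x_j|\le\sqrt{2\log n}$. The attention weights are then proportional to $g(x_j)$, where
$$g(y)=e^{\mathrm{LeakyReLU}(\beta y)-\beta^2/2}\,\mathbf 1\{|y|\le\sqrt{2\log n}\}\le n^{1-c}.$$
Let $G_k(z)=q(e^{-z}+1+e^z)+(p-q)e^{kz}$, and note that
$$e^{\beta y-\beta^2/2}\phi_l(y)=e^{lz}\phi(y-\beta-lm).$$
The regions $y<0$ and $y>\sqrt{2\log n}$ contribute $O(n^{-c})$ to the Gaussian integrals involved. Hence
$$\nu_k(g)=\tfrac n3G_k(z)+O(n^{1-c}),\qquad\nu_k\big((y-\beta)g\big)=\tfrac n3\,m\,G_k'(z)+O(n^{1-c}).$$

The corresponding sums have terms of size $O(n^{1-c})$ and variance $O(n^{2-c})$. By Bernstein's inequality and a union bound, w.h.p.
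$$\sum_{j\in N_i^*}\gamma_{ij}x_j=\beta+m\,\frac{G_k'(z)}{G_k(z)}+O(n^{-c})\qquad\text{for all $k$ and all }i\in C_k.$$

Now $G_k=qe^zP_k$, where $P_k$ is evaluated at $u=e^{-z}$ and $v=e^{-2z}$. The computation (3) applies with derivatives in $z$ and with the factor $m$ replaced by $1$. Since $z>\tau$, we have $\Gamma=1-2e^{-z}-(r+1)e^{-2z}>0$. So both differences $G_{\pm1}'/G_{\pm1}-G_0'/G_0$ are nonzero constants with the sign of $p-q$.

As $m\gg n^{-c}$, some $\theta$ separates $C_0$ from the other classes. If $p<q$, we negate the layer, which replaces $\beta$ by $-\beta$. ∎

**Proof of Proposition 6.** Take $m=\min(s,1)$. The three measures $\nu_k$ have the same mass $D=(n-1)(p+2q)/3=\omega(\log n)$, and
$$\nu_0(\cos)-\nu_{\pm1}(\cos)=D\rho\,e^{-1/2}(1-\cos m).$$
So for some $c_0\in[-1,1]$, the function $f(y)=\operatorname{sign}(\rho)(c_0-\cos y)$ satisfies
$$\nu_{\pm1}(f)=-\nu_0(f)\ge cD|\rho|m^2=\omega(\sqrt{D\log n}).$$
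By Bernstein's inequality and a union bound, w.h.p. $\sum_{j\in N_i}f(x_j)$ is negative on $C_0$ and positive elsewhere.

For $\xi>0$, define two heads with $\theta=0$, $\Psi_\pm(x,x)=0$ and
$$e^{\Psi_\pm(x,y)}=\xi\Big(1+\Big(\frac{f(y)}{y-x}\Big)^{\pm}\Big)\qquad\text{for }y\ne x.$$
Fix $n$. Almost surely the features are distinct, and then the two outputs satisfy
$$\frac{\hat x_i^{(+)}-\hat x_i^{(-)}}{\xi}\longrightarrow\sum_{j\in N_i}f(x_j)\qquad\text{as }\xi\to0.$$
Choose $\xi=\xi(n)$ so small that, with probability at least $1-1/n$, the two sides have the same sign at every node where the right side is nonzero. Negating the second head turns the difference into a sum. ∎
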